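# A SHORT PROOF OF MEIER'S ERROR BOUNDS FOR RECONSTRUCTION OF SIGNALS FROM LINEAR MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives one short proof of the two error bounds that form the main result of R. G. Meier's 1970 thesis. A signal in a real Hilbert space is measured against $n$ orthonormal functions and reconstructed from $m$ others. Meier's first method uses two orthogonal projections. The second, which requires $m\le n$ and a nonsingular matrix of inner products, matches the samples and then truncates.

Testing the error against itself reduces both bounds to the estimation of one side of a right triangle. The proof uses finite sums, the Cauchy–Schwarz inequality and the theorem of Pythagoras. The same triangle yields the best coefficient, valid for all signal classes, in the second term of each bound.

## I. INTRODUCTION

Suppose that a signal is known only through $n$ inner products and through its membership in a class that is well approximated by certain reconstruction functions. Meier [1] proposed two linear rules for converting the measurements into reconstruction coordinates, and bounded the worst error of each over the class. We prove both bounds, Theorems 1 and 2 of [1], by a single argument.

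**The Measurement Process:** Signals belong to a real Hilbert space, such as $\mathcal L_2$. The sampling functions $\varphi_1,\dots,\varphi_n$ are orthonormal and span $\Phi_n$. The samples of $f$ form the column vector $b$, with $b_j=(f,\varphi_j)$.

**The Reconstruction Process:** The reconstruction functions $\psi_1,\psi_2,\dots$ are orthonormal, and the first $k$ of them span $\Psi_k$. An $m\times n$ matrix $K$ defines the reconstruction

$$\hat f=\sum_{i=1}^m (Kb)_i\,\psi_i. \tag{1}$$

**Signal Classes and Error Measures:** A class $C$ is any nonempty set of signals. We write $d(f,V)$ for the distance from $f$ to a subspace $V$. The deviation of $C$ from $V$ is

$$\delta(C,V)=\sup_{f\in C}d(f,V). \tag{2}$$

Should a deviation be infinite, we use the convention $0\cdot\infty=0$.

**Earlier Proofs:** Meier works with two infinite orthonormal systems whose common closed span contains $C$. The infinite change-of-basis matrix and its inverse are partitioned into blocks, and the bounds follow from three lemmas. The treatment of the second method reuses the estimates for the first, with the two systems interchanged.

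Both methods reappear in later sampling theory. The first is the minimax regret reconstruction of Eldar and Dvorkind [2], who bound its error by the sine of a subspace angle. The second, when $m=n$, is the consistent reconstruction of Unser and Aldroubi [3]. Its error is at most the distance to $\Psi_n$ times the secant of the largest angle between $\Psi_n$ and $\Phi_n$. Adcock, Hansen and Poon [4] derive this sharp bound from the norm identity $\|Q\|=\|I-Q\|$ for a nontrivial oblique projection $Q$. Binev et al. [5] prove a more general bound geometrically, and Mula and Somacal [6, Theorem 3.5] have recently shortened that proof.

These secant bounds concern untruncated reconstructions. For $m<n$, the closest result known to us is that of Sadeghi, Yu and Boddeti [7, eq. (40)]. It still involves the secant of the angle between the full spaces $\Psi_n$ and $\Phi_n$, and Section III shows that it can be arbitrarily weaker than Meier's bound.

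**The Present Approach:** We use two classical devices. One is to estimate an error by testing it against itself, as in the Aubin–Nitsche duality argument. The other is to bound a functional that vanishes on $V$ by its norm times $d(f,V)$. This is standard in optimal recovery; see DeVore, Foucart, Petrova and Wojtaszczyk [8]. The orthogonal splitting of the error, and the use of Cauchy–Schwarz to obtain the alignment sums, already occur in [1]. All of these steps are proved below.

The simplification is the observation that, after testing, both methods produce a right triangle, and differ only in which side is the hypotenuse. The first bound is easy in any treatment. The second now follows from the same lines, without infinite expansions, block partitions or norm identities for oblique projections.

## II. RECONSTRUCTION SCHEMES AND ERROR BOUNDS

Each method is specified by its matrix $K$. We also attach to each a subspace $V$, whose distance from $f$ will control the error in the coordinates.

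**Method 1.** Here $m$ and $n$ are arbitrary positive integers, and $K_{ij}=(\psi_i,\varphi_j)$. Thus $f$ is projected on $\Phi_n$ and then on $\Psi_m$. Put $V=\Phi_n$.

**Method 2.** Here $1\le m\le n$, and the $n\times n$ matrix $P_{ij}=(\psi_i,\varphi_j)$ is assumed nonsingular. The matrix $K$ consists of the first $m$ rows of $(P^T)^{-1}$. Thus one finds the member of $\Psi_n$ having the given samples and keeps its first $m$ coordinates. Put $V=\Psi_n$, and let $\lambda(m,n)$ be the largest eigenvalue of $K^TK$.

For either method, associate with each $u\in\Psi_m$ a *companion* $v\in\Phi_n$:

$$u=\sum_{i=1}^m c_i\psi_i,\qquad v=\sum_{j=1}^n (K^Tc)_j\,\varphi_j. \tag{3}$$

The companion is the measurement that the method uses when asked for $(f,u)$: it reports $(f,v)$ instead. The following lemma reduces the error analysis to the length of $u-v$. All proofs are in the Appendix.

**Lemma 1:**

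(a) In Method 1, $v$ is the orthogonal projection of $u$ on $\Phi_n$. In Method 2, $u$ is the orthogonal projection of $v$ on $\Psi_n$. In both cases, therefore, $u-v\perp V$.

(b) If $\gamma\ge0$ and $\|u-v\|^2\le\gamma\|u\|^2$ for all $u\in\Psi_m$, then every signal $f$ satisfies

$$\|f-\hat f\|^2\le d^2(f,\Psi_m)+\gamma\,d^2(f,V). \tag{4}$$

We now state Meier's two bounds. No completeness assumption on either orthonormal system is needed.

**Theorem 1: Method 1 Error:** For every class $C$,

$$\sup_{f\in C}\|f-\hat f\|^2\le\delta^2(C,\Psi_m)+\delta^2(C,\Phi_n)\min\Big\{1,\sum_{i=1}^m\Big[1-\sum_{j=1}^n(\varphi_j,\psi_i)^2\Big]\Big\}. \tag{5}$$

**Theorem 2: Method 2 Error:** If $m\le n$ and $P$ is nonsingular, then for every class $C$,

$$\sup_{f\in C}\|f-\hat f\|^2\le\delta^2(C,\Psi_m)+\lambda(m,n)\,\delta^2(C,\Psi_n)\min\Big\{1,\sum_{j=1}^n\Big[1-\sum_{i=1}^n(\varphi_j,\psi_i)^2\Big]\Big\}. \tag{6}$$

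The geometry is that of the triangle with vertices $0,u,v$. Suppose $u$ and $v$ are nonzero, and let $\theta$ be the angle between them. In Method 1 the hypotenuse is $u$, and $\|u-v\|=\|u\|\sin\theta$. In Method 2 it is $v$, and $\|u-v\|=\|u\|\tan\theta$. Meier found this sine and tangent in a two-dimensional illustration [1, eqs. (19), (20)]. Lemma 1 shows that a plane triangle governs the error in every dimension.

Computing the side $u-v$ exactly gives a refinement, which is not needed for Theorems 1 and 2.

**Theorem 3: Best Coefficients:** For either method, under the assumptions in its definition, let $\kappa$ be the spectral norm of $I_m-KK^T$. Then for every class $C$,

$$\sup_{f\in C}\|f-\hat f\|^2\le\delta^2(C,\Psi_m)+\kappa\,\delta^2(C,V). \tag{7}$$

No smaller nonnegative coefficient is valid for all classes. For Method 2, $\kappa=\lambda(m,n)-1$.

Thus the product of $\lambda(m,n)$ and the minimum in (6) may be replaced by $\lambda(m,n)-1$. For Method 1, $\kappa$ is the known squared sine [2], [7, eq. (48)]. For Method 2 with $m=n$, (7) is the known secant bound [3], [4]. We have not found the exact coefficient for $m<n$ in the literature.

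## III. APPLICATION

We first compare the bounds in a case where all coefficients are explicit. Let $\varphi_1,\dots,\varphi_n,\chi_1,\dots,\chi_n$ be orthonormal, and put

$$\psi_i=\varphi_i\cos\theta_i+\chi_i\sin\theta_i,\qquad 0<\theta_1\le\dots\le\theta_n<\pi/2. \tag{8}$$

Then $P$ is diagonal and $\lambda(m,n)=\sec^2\theta_m$. For Method 2, the coefficient of $\delta^2(C,\Psi_n)$ is as follows.

| Bound | Coefficient |
|---|---|
| Theorem 2 | $\sec^2\theta_m\,\min\{1,\sum_{j\le n}\sin^2\theta_j\}$ |
| Angle bound [7, eq. (40)] | $\sin^2\theta_m\,\sec^2\theta_n$ |
| Theorem 3 | $\tan^2\theta_m$ |

If $m<n$ and $\theta_n\to\pi/2$ with the other angles fixed, the second coefficient diverges while the first stays bounded. So the angle bound does not contain Theorem 2. If all the angles equal $\theta$ and $n\sin^2\theta\le1$, the first coefficient is $n$ times the third.

Next consider Meier's example. The class $C$ consists of the bandlimited versions of signals of energy at most one supported in a fixed time interval. Let the $\psi_i$ be the associated prolate spheroidal wave functions, normalized on the line, with concentration eigenvalues $\nu_1>\nu_2>\cdots$. For this class $\delta^2(C,\Psi_k)=\nu_{k+1}$; see [9] and [1, eqs. (5)–(8)]. Whenever $m\le n$ and $P$ is nonsingular, Theorem 3 gives for Method 2

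$$\sup_{f\in C}\|f-\hat f\|^2\le\nu_{m+1}+\big[\lambda(m,n)-1\big]\,\nu_{n+1}. \tag{9}$$

This is never larger than (6), and uses only quantities already required there.

## IV. CONCLUSIONS

Both of Meier's bounds are estimates for the length of a perpendicular. In Method 1 it is dropped from a reconstruction function to the sampling subspace. In Method 2 it is dropped from a measurement function to $\Psi_n$. Estimating its length gives the original theorems, and computing it gives the best coefficients valid for all classes. For an individual class, a smaller bound may of course hold.

## Appendix - Proofs of Theorems

**Proof of Lemma 1:** (a) In Method 1, $(K^Tc)_j=\sum_i c_i(\psi_i,\varphi_j)=(u,\varphi_j)$, so $v$ is the projection of $u$ on $\Phi_n$. In Method 2, $KP^T=[\,I_m\ \ 0\,]$. Hence the inner products $(v,\psi_1),\dots,(v,\psi_n)$ form the vector $PK^Tc=(c_1,\dots,c_m,0,\dots,0)^T$, so the projection of $v$ on $\Psi_n$ is $u$.

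(b) By (1) and (3), $(\hat f,u)=c^TKb=(f,v)$. Since $u-v\perp V$, Cauchy–Schwarz gives

$$(f-\hat f,u)=(f,u-v)\le d(f,V)\,\|u-v\|. \tag{10}$$

Take for $u$ the projection of $f-\hat f$ on $\Psi_m$. The left side of (10) is then $\|u\|^2$, so $\|u\|^2\le\gamma\,d^2(f,V)$. Since $\hat f\in\Psi_m$, we also have

$$\|f-\hat f\|^2=d^2(f,\Psi_m)+\|u\|^2, \tag{11}$$

and (4) follows. ∎

**Proof of Theorems 1 and 2:** Let $w=\sum_k w_kx_k$ be a finite combination of orthonormal vectors. Then $d(w,V)\le\|w\|$, and the triangle inequality gives $d(w,V)\le\sum_k|w_k|\,d(x_k,V)$. By Cauchy–Schwarz,

$$d^2(w,V)\le\|w\|^2\min\Big\{1,\sum_k d^2(x_k,V)\Big\}. \tag{12}$$

In Method 1, Lemma 1(a) gives $\|u-v\|=d(u,\Phi_n)$. Apply (12) to $w=u$, expanded in $\psi_1,\dots,\psi_m$.

In Method 2, it gives $\|u-v\|=d(v,\Psi_n)$. Apply (12) to $w=v$, expanded in $\varphi_1,\dots,\varphi_n$, and use $\|v\|^2=\|K^Tc\|^2\le\lambda(m,n)\|u\|^2$.

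The brackets in (5) and (6) are $d^2(\psi_i,\Phi_n)$ and $d^2(\varphi_j,\Psi_n)$, respectively. So in each case Lemma 1(b) applies with $\gamma$ equal to the stated coefficient. Take the supremum of (4) over $C$. ∎

**Proof of Theorem 3:** By Lemma 1(a) and Pythagoras,

$$\|u-v\|^2=\pm\big(\|u\|^2-\|v\|^2\big)=\pm\,c^T(I_m-KK^T)c, \tag{13}$$

with the plus sign for Method 1 and the minus sign for Method 2. The matrix $\pm(I_m-KK^T)$ is therefore positive semidefinite, and $\kappa$ is the maximum of $\|u-v\|^2$ over unit vectors $u\in\Psi_m$. Lemma 1(b) gives (7). In Method 2 this maximum is $\lambda(m,n)-1$, because $KK^T$ and $K^TK$ have the same largest eigenvalue.

For optimality we may assume $\kappa>0$. Choose a unit vector $u$ attaining the maximum, and let $C$ consist of the single signal $f=u-v$. Then $f\perp V$, so $d^2(f,V)=\kappa$. The equality in (10) gives $(f-\hat f,u)=\kappa$, so the projection of $f-\hat f$ on $\Psi_m$ has norm at least $\kappa$. By the splitting (11),

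$$\|f-\hat f\|^2\ge d^2(f,\Psi_m)+\kappa^2=d^2(f,\Psi_m)+\kappa\,d^2(f,V).$$

Since $d(f,V)>0$, no smaller coefficient is possible. ∎

## Bibliography

(1) R. G. Meier, "Reconstructions of Signals of a Known Class from a Given Set of Linear Measurements," M.S. thesis, Rice University, April 1970.

(2) Y. C. Eldar and T. G. Dvorkind, "A Minimum Squared-Error Framework for Generalized Sampling," *IEEE Trans. on Signal Processing*, vol. 54, pp. 2155–2167, 2006.

(3) M. Unser and A. Aldroubi, "A General Sampling Theory for Nonideal Acquisition Devices," *IEEE Trans. on Signal Processing*, vol. 42, pp. 2915–2925, 1994.

(4) B. Adcock, A. C. Hansen and C. Poon, "Beyond Consistent Reconstructions: Optimality and Sharp Bounds for Generalized Sampling, and Application to the Uniform Resampling Problem," arXiv:1301.2831, 2013.

(5) P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova and P. Wojtaszczyk, "Data Assimilation in Reduced Modeling," *SIAM/ASA Journal on Uncertainty Quantification*, vol. 5, pp. 1–29, 2017.

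(6) O. Mula and A. Somacal, "Reduced Order Modeling and Applications to Inverse State Estimation," arXiv:2608.14328, August 2026.

(7) B. Sadeghi, R. Yu and V. N. Boddeti, "Constrained Sampling: Optimum Reconstruction in Subspace with Minimax Regret Constraint," arXiv:1812.07776, 2018.

(8) R. DeVore, S. Foucart, G. Petrova and P. Wojtaszczyk, "Computing a Quantity of Interest from Observational Data," *Constructive Approximation*, vol. 49, pp. 461–508, 2019.

(9) H. J. Landau and H. O. Pollak, "Prolate Spheroidal Wave Functions, Fourier Analysis and Uncertainty - III: The Dimension of the Space of Essentially Time- and Band-Limited Signals," *Bell System Technical Journal*, vol. 41, pp. 1295–1336, July 1962.
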